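# A short proof of the convexity of portfolio execution cost under second-order autoregressive price dynamics with restricted coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the main theorem of Singh and Dharmaraja (2017), according to which a positive diagonal impact matrix makes the execution cost matrix of the second-order autoregressive price model positive definite. The theorem is printed with no restriction on the autoregressive coefficients $u_n,v_n$, and in that form it is false. Its original proof tacitly assumes $|u_n|+|v_n|\le 1$ and relies on the Korányi–Pukánszky theorem. Under the same assumption, the result is derived here from one triangle inequality in $\mathbb R^T$, with the best possible uniform lower bound. A second short argument shows that, for a positive diagonal impact matrix, the conclusion holds at every horizon if and only if $1-u_n\cos\theta-v_n\cos2\theta\ge0$ for all $n$ and $\theta$.

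*Keywords:* optimal trading; execution cost; autoregressive behavior; positive definite matrix; convex programming

## 1. Introduction and motivation

A trader who spreads a large order over several periods pays, in each period, for the price displacement left by earlier trades. When price impact is linear, the total payment is a quadratic function of the trades. Positive definiteness of its matrix makes cost minimization a convex programming problem.

Bertsimas et al. (1999) studied portfolio execution with prices that remember one period. Singh and Dharmaraja (2017) added a second lag, obtaining the AR(2) portfolio price model, and imposed second-order stochastic dominance (SSD) constraints on the cost. Their Theorem 1 states that the cost matrix $Q$ is positive definite whenever the impact matrix is diagonal with positive diagonal entries. They compose $f(z)=u_nz+v_nz^2$ with the Cayley map, expand the result in a power series, identify its coefficients with entries of the cost matrix, and apply the theorem of Korányi and Pukánszky (1963) on holomorphic functions with nonnegative real part. This is the only earlier proof of the theorem known to me.

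More general impact kernels are usually treated through positive definite functions. Alfonsi et al. (2012) did so for one asset, and Alfonsi et al. (2016) for several. Yinjun-Wang and Udell (2026) used integral representations of a power-law kernel to obtain a lower bound of the same form as (7) below. The familiar criterion that the kernel be convex and nonincreasing does not cover the AR(2) model. For $u_n=v_n=1/2$, its kernel begins $1,\frac12,\frac34,\frac58$.

The proof in this paper compares the vector $x$ of trades with the vector $y$ of price displacements they cause. The price recursion gives $\|y-x\|\le\|y\|$, and squaring this inequality proves the theorem. No holomorphic function, infinite series, or outside positivity theorem is needed.

The ingredients have precedents. Fruth et al. (2014) and Alfonsi and Infante Acevedo (2014) expressed cost through the displacement in order book models with first-order resilience. Liao and Zhang (2021) used the passage between a convolution kernel and its inverse in numerical analysis, and Lee (2026) used it for nonlinear price impact. The squaring step is a finite-dimensional counterpart of the classical correspondence between Schur and Carathéodory functions (Simon, 2005, Section 1.3), which also underlies the original proof. Section 4 uses the classical method of Toeplitz forms (Grenander and Szegő, 1958). The contribution here is to apply these ideas directly to the AR(2) cost.

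One correction to the original statement is unavoidable. It places no condition on $u_n,v_n$, and Remark 1 gives a counterexample. The original proof takes $f$ to map the unit disc into itself, which is equivalent to $|u_n|+|v_n|\le1$. Theorem 1 below covers this whole range, including its boundary. Theorem 2 finds the largest range valid for all horizons, so it covers every correct horizon-independent reading of the original statement.

Section 2 recalls the trading problems. Section 3 contains the proof, and Section 4 determines the exact range of coefficients. Examples follow in Section 5 and conclusions in Section 6.

## 2. Optimal portfolio trading problem

There are $N$ assets and $T$ periods. Let $S_t=[S_{1t},\dots,S_{Nt}]'$ be the trades in period $t$, and let $S\in\mathbb R^{NT}$ be the strategy obtained by stacking $S_1,\dots,S_T$. In the AR(2) portfolio price model,

$$P_t=UP_{t-1}+VP_{t-2}+AS_t+BX_t+\epsilon_t. \tag{1}$$

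Here $U=\operatorname{diag}(u_1,\dots,u_N)$ and $V=\operatorname{diag}(v_1,\dots,v_N)$ are real, and $A=[a_{ij}]$ is the impact matrix. The initial prices, the information process $X_t$, and the noise $\epsilon_t$ do not depend on $S$.

A risk-neutral trader minimizes the expectation of $\sum_tP_t'S_t$ over deterministic strategies. Linear constraints fix the size, deadline, and direction of each order. This is the quadratic programming (QP) problem.

A risk-averse trader also compares $S$ with a reference strategy in $K$ scenarios. Let their costs in scenario $i$ be $\operatorname{Cost}^i(S)$ and $c_i$, respectively. With auxiliary variables $d_{ij}$, the SSD constraints are

$$d_{ij}\ge \operatorname{Cost}^i(S)-c_j,\qquad d_{ij}\ge0,\qquad \sum_{k=1}^Kd_{kj}\le\sum_{k=1}^K(c_k-c_j)^+$$

for $i,j=1,\dots,K$. Adding them gives the quadratically constrained QP (QCQP) problem.

## 3. The cost of execution and its positive definiteness

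The cost matrix is defined as in Singh and Dharmaraja (2017), with their formulas for even and odd indices combined. Put $L_t=0$ for $t<0$, and

$$L_t=\sum_{0\le k\le t/2}\binom{t-k}{k}U^{t-2k}V^k\qquad(t\ge0). \tag{2}$$

The $NT\times NT$ matrix $Q$ has diagonal blocks $L_0A$. For $t>s$, its $(t,s)$ block is $\frac12L_{t-s}A$ and its $(s,t)$ block is the transpose of this. Hence

$$S'QS=\sum_{t,s=1}^T S_t'L_{t-s}AS_s. \tag{3}$$

**Lemma 1.** *For every integer $t$,*

$$L_t-UL_{t-1}-VL_{t-2}=\begin{cases}I,&t=0,\\0,&t\ne0.\end{cases} \tag{4}$$

*Proof.* This is Pascal's rule. See Appendix A. ∎

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^T$, and let $J$ be the delay by one period:

$$J[y_1,\dots,y_T]'=[0,y_1,\dots,y_{T-1}]'.$$

Clearly $\|Jy\|\le\|y\|$. For asset $n$, write $x_n=[S_{n1},\dots,S_{nT}]'$ and define $y_n\in\mathbb R^T$, one entry after another, by

$$y_n=x_n+u_nJy_n+v_nJ^2y_n. \tag{5}$$

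**Proposition 1.** *If $A$ is diagonal, then*

$$S'QS=\sum_{n=1}^Na_{nn}\,x_n'y_n. \tag{6}$$

*Proof.* Put $Y_t=\sum_{s=1}^TL_{t-s}S_s$. Then $Y_0=Y_{-1}=0$, and (4) gives $Y_t-UY_{t-1}-VY_{t-2}=S_t$ for $1\le t\le T$. Thus the $n$th entry of $Y_t$ is the $t$th entry of $y_n$. Since diagonal matrices commute, (3) equals $\sum_tS_t'AY_t$, which is (6). ∎

**Theorem 1.** *Let $A$ be diagonal with positive diagonal entries, and let $|u_n|+|v_n|\le1$ for all $n$. Then, for every $T$ and every $S\in\mathbb R^{NT}$,*

$$S'QS\ \ge\ \frac12\sum_{n=1}^Na_{nn}\|x_n\|^2. \tag{7}$$

*In particular, $Q$ is positive definite.*

*Proof.* By (5) and the triangle inequality,

$$\|y_n-x_n\|=\|u_nJy_n+v_nJ^2y_n\|\le(|u_n|+|v_n|)\,\|y_n\|\le\|y_n\|.$$

Squaring and cancelling $\|y_n\|^2$ gives $x_n'y_n\ge\frac12\|x_n\|^2$. Substitute this in (6). ∎

**Remark 1.** Some condition on the coefficients is necessary. For $N=1$, $T=2$, $A=1$, $u_1=3$, and $v_1=0$,

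$$Q=\begin{pmatrix}1&3/2\\3/2&1\end{pmatrix},$$

and $S=[1,-1]'$ gives $S'QS=-1$.

**Remark 2.** The condition in Theorem 1 is exactly the one used in Appendix D of Singh and Dharmaraja (2017), where $f(z)=uz+vz^2$ is taken to map the open unit disc into itself. If $|u|+|v|\le1$, then $|f(z)|\le|z|<1$ on the disc. Conversely, choose $\sigma\in\{1,-1\}$ with $|u\sigma+v|=|u|+|v|$. Then $|f(z)|\to|u|+|v|$ as $z\to\sigma$, so a self-map of the disc must have $|u|+|v|\le1$.

**Remark 3.** The constant $\frac12$ in (7) cannot be increased. For $u_n=1$ and $v_n=0$, one has $2x_n'y_n=\|x_n\|^2+(\sum_tS_{nt})^2$. Equality therefore holds whenever the trades in each asset sum to zero.

**Remark 4.** Under the assumptions of Theorem 1, the QP and QCQP problems are convex. Indeed, $\tilde P_t=P_t-AY_t$ solves (1) with the same initial prices and no trades, so it does not depend on $S$. In every scenario,

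$$\sum_tP_t'S_t=\sum_t\tilde P_t'S_t+S'QS.$$

Each scenario cost, and likewise the expected cost, is thus a linear function plus a positive definite quadratic form. All other terms in the constraints are affine.

## 4. The exact range of autoregressive coefficients

The proof of Theorem 1 is complete and does not depend on this section. Proposition 1 also shows how far its hypothesis can be relaxed. Define

$$p_n(\theta)=1-u_n\cos\theta-v_n\cos2\theta.$$

**Theorem 2.** *Let $A$ be diagonal with positive diagonal entries. Then $Q$ is positive definite for every horizon $T$ if and only if $p_n(\theta)\ge0$ for all $n$ and all real $\theta$.*

*Proof.* By (6), it suffices to consider one asset. Drop the index $n$, write $y=[y_1,\dots,y_T]'$, and set $y_0=y_{-1}=0$. Equation (5) is a linear bijection between $x$ and $y$, and it gives

$$x'y=\sum_{t=1}^T\left(y_t^2-uy_ty_{t-1}-vy_ty_{t-2}\right)=\frac1{2\pi}\int_0^{2\pi}p(\theta)\,\Big|\sum_{t=1}^Ty_te^{it\theta}\Big|^2d\theta. \tag{8}$$

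For the second equality, expand the squared modulus as $\sum_{t,s}y_ty_s\cos((t-s)\theta)$ and integrate term by term.

Suppose that $p\ge0$ and $x\ne0$. The two factors of the integrand are nonnegative trigonometric polynomials, and neither is identically zero. They have finitely many zeros in $[0,2\pi]$, so $x'y>0$.

Suppose instead that $p(\theta)<0$ for some $\theta$. For $T\ge2$, evaluate the first sum in (8) at $y=[\cos t\theta]_{t=1}^T$ and at $y=[\sin t\theta]_{t=1}^T$. The two values add up to

$$T-(T-1)u\cos\theta-(T-2)v\cos2\theta=Tp(\theta)+u\cos\theta+2v\cos2\theta.$$

This is negative for large $T$, so one of the two corresponding strategies has $x'y<0$. ∎

**Remark 5.** As Appendix B shows, the condition of Theorem 2 says that each pair $(u,v)=(u_n,v_n)$ satisfies

$$\Big(v\ge-\tfrac13\ \text{ and }\ |u|\le1-v\Big)\quad\text{or}\quad\Big(-1\le v<-\tfrac13\ \text{ and }\ u^2\le-8v(1+v)\Big). \tag{9}$$

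The argument of Remark 4 applies throughout this region.

## 5. Numerical illustrations

Table 1 lists four choices of coefficients for one asset with $A=1$.

**Table 1.** Positive definiteness of $Q$ for selected coefficients

| $u$ | $v$ | $\lvert u\rvert+\lvert v\rvert$ | Positive definite for all $T$? | Reason |
|---|---|---|---|---|
| 1 | 0 | 1 | Yes | Theorem 1 |
| 0.5 | 0.5 | 1 | Yes | Theorem 1 |
| 1.120894 | −0.255558 | 1.376452 | Yes | Theorem 2 |
| 1.8 | −0.9 | 2.7 | No | Fails at $T=3$ |

1. The first two rows are the coefficients used in the computations of Singh and Dharmaraja (2017). Both lie on the boundary $|u|+|v|=1$.

2. The third row consists of the two significant coefficients in their fourth-order fit to market data. This pair is outside the range of the original proof, but it satisfies the first alternative in (9).

3. The last row shows that stationarity does not suffice. The roots $0.9\pm0.3i$ of $z^2-1.8z+0.9$ lie inside the unit disc. Yet $x=[10,-3,-8]'$ gives $y=[10,15,10]'$ and $x'y=-25$.

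## 6. Conclusion and future work

For a positive diagonal impact matrix and $|u_n|+|v_n|\le1$, the AR(2) cost matrix is positive definite because delaying a vector cannot increase its length. The same change of variables identifies (9) as the exact range for positive definiteness at all horizons. A natural next step is to find the corresponding range when assets with different autoregressive coefficients affect one another's prices.

## Appendix A

For $t\le0$, (4) follows from $L_0=I$ and $L_t=0$ for $t<0$. Let $t\ge1$ and $0\le k\le t/2$. By (2), the coefficient of $U^{t-2k}V^k$ in $UL_{t-1}+VL_{t-2}$ is

$$\binom{t-1-k}{k}+\binom{t-1-k}{k-1}=\binom{t-k}{k},$$

where $\binom mj=0$ for $j<0$ or $j>m$. This is also its coefficient in $L_t$, and no other terms occur. ∎

## Appendix B

With $c=\cos\theta$, one has $p(\theta)=1+v-uc-2vc^2$. Considering both signs of $c$, and using continuity at $c=0$, shows that $p\ge0$ if and only if

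$$|u|\le g(c):=\frac{1+v}{c}-2vc\qquad\text{for all }0<c\le1.$$

If $v\ge-\frac13$, then $g'(c)\le-(1+3v)\le0$, so the infimum of $g$ is $g(1)=1-v$.

If $-1\le v<-\frac13$, the arithmetic–geometric mean inequality gives $g(c)\ge\sqrt{-8v(1+v)}$. This value is attained at $c^2=(1+v)/(-2v)<1$ when $v>-1$, and is approached as $c\to0$ when $v=-1$.

If $v<-1$, then $g(c)\to-\infty$ as $c\to0$, and no $u$ qualifies. These three cases give (9). ∎
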